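\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{itemsep=4pt,topsep=5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\VV}{\mathcal V}
\newcommand{\no}{\varnothing}
\newcommand{\pL}{p_L}
\newcommand{\pH}{p_H}
\title{Reputation and the Choice of Audit Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An administrator without commitment repeatedly funds an agency that is
either committed or strategic. Ablyatifov and Lukyanov showed, in one
equilibrium of a game with one audit program, that cheaper auditing can
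raise the administrator's value and reduce long-run implemented
spending. This paper allows a menu of programs and examines all weakly
stationary equilibria. They exist for every compact menu with continuous
costs. If the least intensive audit is strictly the cheapest and meets
the original parameter restrictions, they all have the same long-run
outcome from intermediate priors, and lowering that audit's cost reduces
implemented spending. For finite menus satisfying a regularity
condition, the administrator's value is unique, and a fully stationary
equilibrium exists exactly when successive inspection probabilities
differ by more than the interest rate. Cost reductions then benefit the
administrator; with closer probabilities they can hurt it. With one
program and public randomization, a single inequality determines, at
intermediate priors, whether all perfect Bayesian equilibria give the
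administrator the same payoff or its commitment value is attainable.
\end{abstract}

\section{Introduction}\label{sec:intro}

An administrator that audits its grants can usually decide how
intensively to do so. It may inspect a doubtful recipient often and an
established one rarely. The prospect of lighter monitoring then gives a
recipient a reason to carry out its project. But the administrator
cannot promise this reward. It must still want to relax monitoring once
the project has been verified.

\citet{AL2026a}, henceforth AL, study this problem when a single audit
program is available. They construct a stationary equilibrium and show
that, within it, cheaper auditing raises the administrator's value and
lowers long-run implemented spending. They do not claim uniqueness. They
also show that a second audit intensity can destroy their construction,
even if it is never used, and leave the resulting game unsolved. Their
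main result might therefore depend on the menu or on the equilibrium
selected. This paper determines how far it extends in both directions.

The main result concerns an arbitrary compact menu, which may contain a
continuum of intensities. A weakly stationary equilibrium always exists
(Theorem~\ref{thm:exist}). In such an equilibrium the agency responds
only to its reputation and the current program, while the administrator
may also remember which program produced the latest finding. Suppose the
least intensive audit is strictly the cheapest and satisfies AL's
restrictions. From intermediate priors, \emph{every} weakly stationary
equilibrium then has the long-run outcome that AL obtain when that audit
is the only one (Theorem~\ref{thm:longrun}). Lowering its cost reduces
implemented spending, whatever happens to the rest of the menu and
whichever such equilibria are compared.

The path to this outcome does depend on the menu. A lasting reduction in
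the inspection probability compensates the agency for implementing only
if it is at least $r=(1-\beta)/\beta$, where $\beta$ is the discount
factor. For finite menus satisfying a regularity condition, weakly
stationary equilibrium is essentially unique, and a fully stationary one
exists if and only if all gaps between inspection probabilities exceed
$r$ (Theorem~\ref{thm:unique}). In that case monitoring descends an
explicit ladder and AL's comparison of values extends to every program
(Theorem~\ref{thm:policy}). With a smaller gap, cheaper auditing can
lower both implementation and the administrator's value.

Finally, I drop stationarity in AL's original game and allow public
randomization. Theorem~\ref{thm:all} gives a necessary and sufficient
condition for their payoff and survival probability to hold in every
perfect Bayesian equilibrium. When it fails, the administrator's best
equilibrium attains the commitment value, and implementation in that
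equilibrium does not depend on audit cost.

The model, the one-program equilibrium, and the long-run formulas for
that equilibrium are AL's. Their revision \citep{AL2026b} retains one
program and adds operating margins, checks outside the program, and
replacement of the agency. \citet{AK2025} obtain an adverse effect of
cheaper oversight when effort determines quality. Opportunities to shirk
serve as rewards in \citet{BD2021}, and lenient inspection does so under
commitment in \citet{Harrington1988}. Trust grows through rising stakes
in \citet{Sobel1985} and \citet{Watson1999}; here the stake is fixed.
\citet{CD2026} study the choice of tests during a probation that ends in
hiring or dismissal.

The methods owe much to bargaining theory. Weak stationarity,
randomization that depends on the previous offer, and construction by
induction from an extreme belief come from \citet{FLT1985} and
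\citet{GSW1986}. Existence by approximation and punishment by reversion
to a stationary equilibrium follow \citet{AD1989}. A related dependence
on the past appears in \citet{AL2026b} when patience varies over time.
The proofs below borrow these ideas but use no theorem from those
papers.

Section~\ref{sec:model} sets out the model.
Section~\ref{sec:equilibrium} treats existence and uniqueness,
Section~\ref{sec:longrun} the long run, and Section~\ref{sec:policy}
changes in technology. Section~\ref{sec:all} removes stationarity, and
Section~\ref{sec:discussion} concludes. Longer proofs are in the
appendix.

\section{The model}\label{sec:model}

\subsection{Projects, programs, and timing}

An administrator and an agency meet at $t=0,1,\ldots$ and discount by
$\beta\in(0,1)$. The agency has a fixed private type. Type $H$
implements every funded project. Type $O$ can implement, which pays it
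zero, or divert the advance, which pays it $R>0$. Funding costs the
administrator $k>0$, and implementation gives it $b>k$.

A \emph{menu} is a compact set $\A\subseteq[0,1]$ containing $0$,
together with a continuous cost function $C$ such that $C(0)=0$ and
$C(a)>0$ for $a>0$. Under program $a\in\A$, the project is funded, the
administrator pays $C(a)$, and an inspection occurs with probability
$a$. Program $0$ is unaudited funding. AL study $\A=\{0,\tau\}$. Each
period has three stages.
\begin{enumerate}
\item The administrator publicly chooses a program or withholds
funding. The latter choice is denoted by $\no$ and pays both players
zero.
\item A funded agency implements or diverts.
\item An independent draw determines whether there is an inspection. An
inspection publicly and exactly reveals the action.
\end{enumerate}
The administrator receives no other information and does not observe its
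payoff. A finding of implementation is called \emph{clean}. Type $O$'s
expected discounted payoff divided by $R$ is called its \emph{rent}. It
equals the expected discounted number of diversions.

Put $\delta=1-\beta$, $r=\delta/\beta$, and $\kappa(a)=\delta+\beta a$,
and define
\begin{equation}
 w(a)=\frac1{\kappa(a)},\quad
 \rho(a)=\frac1{\beta a},\quad
 u(a)=\frac{b-k-C(a)}{\delta},\quad
 s(a)=\frac{k+C(a)}{\kappa(a)},
 \label{eq:constants}
\end{equation}
with $w(\no)=0$ and $\rho(0)=\infty$. If program $a$ is repeated, an
agency that diverts until it is caught and excluded earns rent $w(a)$
and costs the administrator $s(a)$. An agency that always implements is
worth $u(a)$. Implementation under $a$ is a best reply exactly when the
rent after a clean finding exceeds the rent after verified diversion by
at least $\rho(a)$. Note that
\begin{equation}
 w(a')\geq\rho(a)\quad\Longleftrightarrow\quad a'\leq a-r.
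 \label{eq:gap}
\end{equation}

\subsection{Beliefs and equilibrium}

Let $p$ be the public probability of type $H$. If $p>0$ and type $O$ is
expected to implement with probability $\mu$, a clean finding moves the
belief to $p/[p+(1-p)\mu]$. Without a finding the belief is unchanged.
As in AL, verified diversion always leads to belief zero, and zero is
absorbing.

An \emph{equilibrium} is a perfect Bayesian equilibrium with these
beliefs, in strategies that are Borel functions of the public history.
It is \emph{terminating} if there is no funding at belief zero.

Let $\ell$ be the program that produced the latest finding, with
$\ell=0$ before the first. An equilibrium is \emph{weakly stationary} if
type $O$ implements with probability $\mu(p,a)$, the administrator's
lottery depends only on $(p,\ell)$, and both strategies are optimal from
every state in $[0,1]\times\A$. It is \emph{stationary}, as in AL, if
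the lottery depends only on $p$.

\section{Equilibrium funding and audit intensity}\label{sec:equilibrium}

\subsection{Construction and existence}

In a weakly stationary equilibrium the administrator faces a decision
problem with state $p$, so its value $V(p)$ does not depend on $\ell$.
Every such equilibrium is terminating (Lemma~\ref{lem:rent}). For $p>0$,
change variables to
\[
 z=1/p,\qquad v(z)=zV(1/z),\qquad y(z,a)=1+(z-1)\mu(1/z,a).
\]
Implementation has probability $y/z$, and a clean finding moves $z$ to
$y\in[1,z]$. The Bellman equation becomes
\begin{align}
 v(z)&=\max\Big\{\beta v(z),\ \sup_{a\in\A}\Phi_v(z,a,y(z,a))\Big\},
 \label{eq:bellman}\\
 \Phi_v(z,a,y)&=by-[k+C(a)]z+\beta av(y)+\beta(1-a)v(z).\notag
\end{align}
Let $D(z)\subseteq\A\cup\{\no\}$ be the set of choices attaining $v(z)$.

For a finite menu, a solution is obtained by raising $z$ from $1$. Start
with $v(1)=u(0)$ and call all programs \emph{closed}. Each program $a$
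is \emph{opened} once, at a point $z_a$, and is then assigned the line
\begin{equation}
 L_a(z)=\frac{bz_a+\beta av(z_a)}{\kappa(a)}-s(a)z.
 \label{eq:line}
\end{equation}
The \emph{score} at $z$ is $0$ for $\no$, $zu(a)$ for a closed program,
and $L_a(z)$ for an open one. A choice is \emph{best} if its score
equals $v(z)$. There are two rules.
\begin{enumerate}
\item Open $a$ at the first $z$ at which some best choice $d$ has
$w(d)\leq\rho(a)$.
\item Extend $v$ to the right as the maximum of zero and the lines of
the open programs.
\end{enumerate}
The agency's response is $y(z,a)=\min\{z,z_a\}$. Above reputation
$1/z_a$, future monitoring is light enough that the agency implements
under $a$. Below it, the agency randomizes so that a clean finding
brings it exactly to that reputation.

\begin{theorem}\label{thm:exist}
For every menu, all $b>k>0$, and all $\beta\in(0,1)$, a weakly
stationary equilibrium exists. For a finite menu, there is one with the
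value and response just constructed.
\end{theorem}

The proof is in Appendix~\ref{app:exist}. Several programs may share a
cutoff while requiring different rewards $\rho(a)$. The administrator is
indifferent at that cutoff, and remembering $\ell$ allows it to supply
the appropriate reward.

\subsection{Uniqueness and the audit ladder}

Consider a finite menu $0=\tau_0<\tau_1<\dots<\tau_n$ with $n\geq1$.
Write $c_j=C(\tau_j)$, and use the subscript $j$ for other quantities
evaluated at $\tau_j$. The menu is \emph{regular} if
\begin{equation}
\begin{gathered}
 0<c_1<\dots<c_n<b-k,\qquad s_0>s_1>\dots>s_n,\\
 \tau_1>r,\qquad \tau_j-\tau_i\neq r\ \text{ for all }i,j.
\end{gathered}
 \label{eq:regular}
\end{equation}
The ordering of the $s_j$ says that a more intensive program removes a
diverting agency at lower total cost. It holds if each inspection has a
price $\gamma<k/r$. For $n=1$, conditions \eqref{eq:regular} are exactly
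AL's parameter restrictions. A regular menu is \emph{separated} if
$\tau_j-\tau_{j-1}>r$ for every $j$.

Put $u_{n+1}=0$ and define
\begin{equation}
 \pi_0=1,\qquad
 \pi_{j+1}=\pi_j\,\frac{u_{j+1}+s_j}{u_j+s_j}\quad(0\leq j\leq n).
 \label{eq:cutoffs}
\end{equation}
In particular, $\pi_1=1-c_1/b$.

\begin{theorem}\label{thm:unique}
Suppose the menu is regular.
\begin{enumerate}[label=(\roman*)]
\item Every weakly stationary equilibrium has the constructed value and,
for $0<p<1$, the constructed response. Outside finitely many beliefs,
the administrator has a unique optimal choice.
\item A stationary equilibrium exists if and only if the menu is
separated.
\item If the menu is separated, then $z_j=1/\pi_j$. Funding is withheld
below $\pi_{n+1}$, program $\tau_j$ is used on $(\pi_{j+1},\pi_j)$, and
\begin{equation}
 V(p)=\frac p{\pi_j}(u_j+s_j)-s_j
 \qquad(\pi_{j+1}\leq p\leq\pi_j).
 \label{eq:ladder}
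\end{equation}
At $\pi_j$, $1\leq j\leq n$, every stationary equilibrium uses
$\tau_{j-1}$ with probability $r/(\tau_j-\tau_{j-1})$ and $\tau_j$
otherwise.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:unique} contains the proof. With $n=1$, the theorem
shows that AL's equilibrium is the only stationary one at interior
beliefs, apart from the choice at the funding cutoff. It also settles,
for regular menus, their question about a second intensity. If the two
intensities are within $r$ of each other, there is no stationary
equilibrium at all. If they are further apart, the ladder gains a rung.

\section{Learning and long-run implementation}\label{sec:longrun}

The long-run outcome can be determined without finiteness, regularity,
or uniqueness. Say that a menu has a \emph{basic audit} if
$\A\setminus\{0\}$ has a least element $\tau$, its cost $c=C(\tau)$ is
strictly below $C(a)$ for every program $a>\tau$, and
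\begin{equation}
 \tau>r,\qquad c<\min\{b-k,\ \tau k/r\}.
 \label{eq:domain}
\end{equation}
These are AL's restrictions, imposed on one program only. Every regular
menu has a basic audit. From now on, $\kappa,w,\rho,u,s$ without an
argument or subscript are evaluated at $\tau$. Define
\[
 \pH=1-\frac cb,\qquad \pL=\frac{\pH s}{u+s},\qquad
 \theta=\frac r\tau,\qquad V_A(p)=\frac p{\pH}(u+s)-s.
\]
These are AL's cutoffs, lottery, and value for the menu $\{0,\tau\}$.
Let $p_t$ be the belief at date $t$. Let $g_t=R$ if a project is
implemented at $t$ and $g_t=0$ otherwise, and write $\overline g$ for
the limiting time average of $g_t$.

\begin{theorem}\label{thm:longrun}
Suppose the menu has a basic audit and the prior is $x\in(\pL,\pH)$. The
following statements hold in every weakly stationary equilibrium.
\begin{enumerate}[label=(\roman*)]
\item The belief is absorbed at $0$ or $\pH$ after a time with finite
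mean. Every earlier project is funded under an audit program. Absorption
is at $\pH$ with probability $x/\pH$, and with probability one for type
$H$.
\item Funding ends at $0$ and continues forever at $\pH$. There, after
an almost surely finite delay, the administrator uses program $0$ with
probability $\theta$ and $\tau$ otherwise. Type $O$ implements exactly
when $\tau$ is used.
\item The average $\overline g$ exists almost surely. It equals $R$,
$(1-\theta)R$, and $0$ with probabilities $x$, $x/\pH-x$, and
$1-x/\pH$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:longrun}. Above $\pH$, no audit can
repay its cost, so the agency's rent is as high as possible. A clean
finding cannot carry the belief into that region, because type $O$ would
then implement for sure and the finding would be uninformative. Nor can
the belief stall between $\pL$ and $\pH$. All projects there are
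audited, so type $O$ earns its rent only by risking detection.

\section{Audit cost, detection, and value}\label{sec:policy}

\subsection{Comparisons that extend to menus}

Hold $b,k,R,\beta$ fixed. By Theorem~\ref{thm:longrun}, the probability
of continued funding $S$, expected long-run funding $F$, expected
long-run implemented spending $G$, and residual uncertainty
$U=\E[p_\infty(1-p_\infty)]$ are
\begin{equation}
 S=\frac x{\pH},\qquad F=RS,\qquad
 G=Rx\Big\{\theta+\frac{1-\theta}{\pH}\Big\},\qquad U=\frac{xc}b.
 \label{eq:objects}
\end{equation}

\begin{theorem}\label{thm:policy}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Take two menus with basic audits, any weakly stationary
equilibrium of each, and a prior lying in $(\pL,\pH)$ for both. If
$\tau$ is the same, the menu with lower $c$ has strictly lower $S$, $F$,
$G$, and $U$. If $c$ is the same, the menu with higher $\tau$ has
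strictly higher $G$ and the same $S$, $F$, and $U$.
\item Lower one cost $c_j$ or raise one probability $\tau_j$, $j\geq1$,
in a menu that is separated before and after the change. The weakly
stationary value $V$ weakly rises everywhere and strictly rises on the
original interval $(\pi_{n+1},\pi_j)$. Every cutoff $\pi_i$ with $i>j$,
including the funding cutoff, strictly falls.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{eq:objects}, since $\pH<1$ decreases in $c$
and $\theta$ decreases in $\tau$. For (ii), let
$h(\xi)=\min\{s_i:0\leq i\leq n,\ u_i\geq\xi\}$ for $\xi\in[0,u_0]$.
Equations \eqref{eq:cutoffs} and \eqref{eq:ladder} give
\begin{equation}
 -\log p=\int_{V(p)}^{u_0}\frac{d\xi}{\xi+h(\xi)}
 \qquad(\pi_{n+1}\leq p\leq1).
 \label{eq:integral}
\end{equation}
Either change lowers $s_j$ and weakly raises $u_j$. It therefore lowers
$h$ weakly everywhere and strictly on the original $(u_{j+1},u_j)$. At
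fixed $p$, the lower limit in \eqref{eq:integral} must weakly rise, and
strictly so if it was below $u_j$. Below $\pi_{n+1}$ the original value
is zero and cannot fall. For $i>j$, the value $V(\pi_i)=u_i$ is
unchanged, so $-\log\pi_i$ strictly rises.
\end{proof}

\subsection{Comparisons that do not}

With one program, cheaper auditing also lowers implementation of the
first project \citep[Proposition~2]{AL2026b}. This effect is reversed
further down a separated ladder. For $x\in(\pi_{j+1},\pi_j)$ the first
project is implemented with probability $x/\pi_j$. If $j\geq2$, a small
reduction in $c_1$ raises this probability by
Theorem~\ref{thm:policy}(ii).

Without separation, the comparison of values can be reversed as well.

\begin{proposition}\label{prop:reverse}
There are a regular menu and a prior at which a small reduction in $c_1$
strictly lowers both $V$ and $G$ in all weakly stationary equilibria.
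\end{proposition}

\begin{proof}
Take $\beta=0.8$, $b=4$, $k=1$, $(\tau_1,c_1)=(0.3,0.1)$,
$(\tau_2,c_2)=(0.5,0.2)$, and $x=1/2$. Then $r=0.25$ and
$(s_0,s_1,s_2)=(5,2.5,2)$, so the menu is regular, and $x\in(\pL,\pH)$.
Program $\tau_1$ first becomes best at $1/\pH$. Since
$\tau_2-\tau_1<r$, both audits open there. With $q=x/\pH=20/39$,
Theorem~\ref{thm:unique} gives
$V(x)=\max\{0,\,5,\,17q-\frac52,\,\frac{49}3q-2\}$. The last term, which
belongs to $\tau_2$, is strictly largest. Near these parameters,
therefore,
\[
 \kappa_2V(x)=xb\Big\{\frac{\tau_2}r+\frac{b-\tau_2k/r}{b-c_1}\Big\}-k-c_2.
\]
This increases in $c_1$ because $b-\tau_2k/r=2$. So does $G$, by
Theorem~\ref{thm:policy}(i).
\end{proof}

Here the administrator begins with the intensive program, whose cost has
not changed. The cheaper basic audit raises the reputation that a clean
finding must establish, so the agency implements less often. The saving
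comes only later and does not cover the loss.

\section{History-dependent equilibria}\label{sec:all}

Return to $\A=\{0,\tau\}$ under \eqref{eq:domain}. Allow arbitrary
dependence on the public history, including a public random draw at the
start of each period. Define
\begin{equation}
 \omega=\frac{u+s}{b-c},\qquad
 \omega^*=\max\{\rho,\ 1+\beta w\},\qquad
 V_C(p)=u-b(\pH-p)w.
 \label{eq:omega}
\end{equation}
Then $V_A(p)=u-b(\pH-p)\omega$. Since $\kappa(u+s)=b+\beta\tau u>b-c$,
we have $\omega>w$, and hence $V_C>V_A$ below $\pH$.

\begin{theorem}\label{thm:all}
Let $\A=\{0,\tau\}$ satisfy \eqref{eq:domain}, allow public
randomization, and let $x\in(\pL,\pH)$.
\begin{enumerate}[label=(\roman*)]
\item If $\omega<\omega^*$, every equilibrium is terminating and gives
the administrator $V_A(x)$. It uses $\tau$ until the first finding,
which moves the belief to $0$ or $\pH$. Funding continues forever with
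probability $x/\pH$, and
\begin{equation}
 \E\sum_{t\geq0}\beta^tg_t=\frac{Rx}{\kappa}\Big(1+\frac1{\theta\pH}\Big).
 \label{eq:discounted}
\end{equation}
\item If $\omega\geq\omega^*$, the administrator's payoffs in
terminating equilibria form the interval $[V_A(x),V_C(x)]$. It cannot
exceed $V_C(x)$ in any equilibrium, or by committing to a strategy. The
payoff $V_C(x)$ is attained in an equilibrium in which both types are
funded forever and the distribution of play does not depend on $c$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:all}. Each unit of rent costs the
administrator $b(\pH-x)$, so $\omega$ is the most rent it will concede
when its alternative is the stationary equilibrium. Rewarding
implementation without any gain in reputation requires the rent to reach
$\omega^*$.

Both cases occur. The first holds when $c<k$ and $\tau$ is close to $r$,
and the second when $\beta$ is close to one. Within the first region,
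cheaper auditing lowers survival and discounted implemented spending in
every equilibrium, and it raises the administrator's value by
Theorem~\ref{thm:policy}(ii). Within the second, the fall in
implementation depends on equilibrium selection.

\section{Discussion and conclusion}\label{sec:discussion}

The long-run effect of cheaper auditing requires neither a single
program nor a particular weakly stationary equilibrium. The assumption
of a basic audit cannot simply be dropped, however. The next result
describes an equilibrium when arbitrarily light monitoring is available.

\begin{proposition}\label{prop:divisible}
Let $\A=[0,1]$ and $C(a)=\gamma a$, where $0<\gamma<\min\{b-k,k/r\}$ and
$n=1/r$ is an integer. Put $\tau_j=jr$. There is a weakly stationary
equilibrium with cutoffs \eqref{eq:cutoffs} and value \eqref{eq:ladder}
in which, from any $x>\pi_{n+1}$, each clean finding lowers the
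inspection probability by exactly $r$ until it is zero. In this
equilibrium $G=Rx$, which does not depend on $\gamma$.
\end{proposition}

Appendix~\ref{app:divisible} gives the proof. The last audit on this
ladder is so light that only permanent freedom from inspection rewards
implementation. Strategic agencies then deliver nothing in the long run,
so their survival has no effect on $G$. When the lightest audit exceeds
$r$, monitoring must continue after trust is reached, and each strategic
agency that is excluded takes some delivery with it.

Several questions remain open. Uniqueness has been proved only for
regular menus, and Theorem~\ref{thm:all} covers only one program.
Throughout, inspections are exact and the agency observes the current
program. False accusations and concealed programs would need different
arguments.

\appendix

\section{Existence}\label{app:exist}

\subsection{Bounds on the rent}

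\begin{lemma}\label{lem:rent}
Every weakly stationary equilibrium is terminating. In any terminating
equilibrium, fix $p>0$ and a program $a$, and consider all histories
with belief $p$.
\begin{enumerate}[label=(\roman*)]
\item If the administrator always funds there with a program at most
$a$, the rent there is at least $w(a)$.
\item If it uses only $\no$ and programs at least $a$, the rent there is
at most $w(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
At belief zero in a weakly stationary equilibrium, the administrator's
continuation value is $V(0)$ after every choice. It therefore uses only
choices with nonnegative current payoff. After any program it uses,
implementation thus has positive probability and is a best reply. The
supremum $M$ of rents at belief zero satisfies $M\leq\beta M$, so $M=0$.
Funding with positive probability would give a positive rent, so there
is none.

For (i), diversion shows that the infimum $m$ of rents satisfies
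$m\geq1+\beta(1-a)m$. For (ii), let $M$ be the supremum. If diversion is
a best reply to the chosen program, the agency gets at most
$1+\beta(1-a)M$. Otherwise it implements for sure, the belief stays at
$p$, and it gets at most $\beta M$. The latter bound also holds after
$\no$. Hence $M\leq\max\{\beta M,1+\beta(1-a)M\}$, which gives
$M\leq w(a)$.
\end{proof}

\subsection{Verification}

\begin{lemma}\label{lem:verify}
Let a bounded continuous $v$ and a Borel $y$, with $1\leq y(z,a)\leq z$,
satisfy \eqref{eq:bellman}. Suppose $D$ has nonempty values and a closed
graph, with $\no$ an isolated point. Let $\underline w(z)$ and
$\overline w(z)$ be the minimum and maximum of $w(\cdot)$ on $D(z)$.
Suppose that for all $z$, $a$, and $y=y(z,a)$,
\begin{equation}
 y<z\ \Rightarrow\ \underline w(y)\leq\rho(a),\qquad
 y>1\ \Rightarrow\ \overline w(y)\geq\rho(a).
 \label{eq:support}
\end{equation}
Then some weakly stationary equilibrium has value $v$ and response $y$.
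\end{lemma}

\begin{proof}
At belief zero, let the administrator withhold funding and the agency
divert. For finite $z$, let $W(z,\ell)$ be the point of
$[\underline w(z),\overline w(z)]$ nearest to $\rho(\ell)$, which means
$\overline w(z)$ if $\ell=0$. The administrator randomizes between the
choices attaining the two endpoints. If its lottery has funding
probability $\varphi$ and inspection probability $\bar a$, the ratio
$\varphi/(\delta+\beta\bar a)$ moves continuously and monotonically
between the endpoints as the weights vary. Choose the weights so that
\begin{equation}
 W(z,\ell)=\frac{\varphi}{\delta+\beta\bar a}.
 \label{eq:lottery}
\end{equation}
This strategy is Borel because $D$ has a closed graph.

Take $W$ as the agency's continuation rent. By \eqref{eq:support},
$W(y,a)\leq\rho(a)$ when $y<z$, and $W(y,a)\geq\rho(a)$ when $y>1$.
Hence $\mu=(y-1)/(z-1)$ is a best reply for $z>1$. At $z=1$, let the
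agency implement exactly when $W(1,a)>\rho(a)$. If $a\in D(z)$, then
$W(y,a)\leq\rho(a)$ holds also when $y=z$, since
$\underline w(z)\leq w(a)<\rho(a)$. Diversion is thus a best reply to
every program in the lottery. The agency's value equation is
$W=\varphi+\beta(1-\bar a)W$, which is \eqref{eq:lottery}. The
administrator's choices attain \eqref{eq:bellman}. Both value functions
are bounded, so they are the payoffs of these strategies and the
one-shot deviation principle applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exist}}

\emph{Finite menus.} Program $0$ is best at $z=1$ and opens there. The
score of a closed program $a$ cannot pass above $v$: on reaching $v$ it
becomes best, and $w(a)<\rho(a)$ opens it. The identity
\[
 \kappa(a)[L_a(z_a)-v(z_a)]=\delta[z_au(a)-v(z_a)]\leq0
\]
shows that an opening changes neither $v(z_a)$ nor the set of best
choices at $z_a$. Scores are continuous between openings, so the next
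opening point is well defined. Since $s(a)\geq k$, the function $v$
reaches zero no later than $Z=1+u(0)/k$. At that point $\no$ is best and
all remaining programs open.

With $y=\min\{z,z_a\}$,
\begin{equation}
 \Phi_v(z,a,y)-v(z)=
 \begin{cases}
 \delta[zu(a)-v(z)],&z\leq z_a,\\
 \kappa(a)[L_a(z)-v(z)],&z\geq z_a.
 \end{cases}
 \label{eq:gain}
\end{equation}
Thus \eqref{eq:bellman} holds, $D(z)$ is the set of best choices, and
$D$ has a closed graph. If $y<z$, then $y=z_a$, and the opening rule
gives $\underline w(y)\leq\rho(a)$. If $y>1$, every best choice $d$ on
$[1,y)$ has $w(d)>\rho(a)$, and one of these choices is still best at
$y$. This proves \eqref{eq:support}, so Lemma~\ref{lem:verify} applies.

\emph{Compact menus.} Take increasing finite sets $\A^n\subseteq\A$ that
contain $0$ and have dense union. Let $v^n,y^n,D^n$ be the corresponding
solutions. The $v^n$ vanish beyond $Z$ and have the common Lipschitz
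constant $(k+\max C)/\delta$. Pass to a subsequence converging uniformly
to a function $v$.

Let $K$ be the set of all subsequential limits of sequences
$(z^n,a^n,y^n(z^n,a^n))$ with $a^n\in\A^n$. It is closed, its section
over each $(z,a)$ is a nonempty compact subset of $[1,z]$, and
$\Phi_v(z,a,y)\leq v(z)$ on $K$. Let $y(z,a)$ maximize
$\Phi_v(z,a,\cdot)$ on that section. It can be chosen Borel by the
measurable maximum theorem. The maximum is upper semicontinuous in
$(z,a)$, so the set $D(z)$ of choices attaining $v(z)$ has a closed
graph.

Suppose $d^n\in D^n(z^n)$ and $(z^n,d^n)\to(z,d)$ along a subsequence.
Then $d\in D(z)$. Indeed, if $d=\no$, then $v(z)=0$. Otherwise a limit
point of $y^n(z^n,d^n)$ gives a point of $K$ over $(z,d)$ at which
$\Phi_v=v(z)$. By compactness $D(z)$ is nonempty, and
\eqref{eq:bellman} holds.

Finally, approximate $(z,a,y(z,a))\in K$ by points
$(z^n,a^n,\hat y^n)$ with $\hat y^n=y^n(z^n,a^n)$. If $y(z,a)<z$, then
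eventually $\hat y^n<z^n$, so some $d^n\in D^n(\hat y^n)$ has
$w(d^n)\leq\rho(a^n)$. A limit point $d$ belongs to $D(y(z,a))$ and
satisfies $w(d)\leq\rho(a)$. The second implication in
\eqref{eq:support} passes to the limit in the same way.
Lemma~\ref{lem:verify} completes the proof.\qed

\section{Uniqueness and ladders}\label{app:unique}

\subsection{Proof of Theorem~\ref{thm:unique}(i)}

Refer to programs by their indices. Let $v^*$, $z_j$, and $L_j$ be the
constructed objects; ``best'' refers to the construction. Since $\rho_j$
decreases in $j$, we have $1=z_0\leq z_1\leq\dots\leq z_n$. Fix
$j\geq1$, and call program $i$ \emph{lenient} if $\tau_i<\tau_j-r$. By
\eqref{eq:gap} and regularity, a lenient program has $w_i>\rho_j$, and
every other choice $d$ has $w(d)<\rho_j$. The construction has two
properties.
\begin{enumerate}[label=(\alph*)]
\item For $z<z_j$, only lenient programs are best, and $zu_m<v^*(z)$ for
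all $m\geq j$.
\item At $z_j$, some program $i\leq j$ that is not lenient is best.
\end{enumerate}
The opening rule gives (a) and shows that some choice other than a
lenient program is best at $z_j$. Since $v^*(z_j)\geq z_ju_j>0$, that
choice is not $\no$. Nor is it a program $m>j$, by \eqref{eq:gain} and
$u_m<u_j$. This gives (b).

Now take any weakly stationary equilibrium, with value $v$ and response
$y$; ``optimal'' refers to this equilibrium. I show by induction on $j$
that
\begin{equation}
 y(z,i)=\min\{z,z_i\}\ \text{ for all }z\text{ and }i\leq j,
 \qquad v=v^*\ \text{ on }[1,z_j].
 \label{eq:induction}
\end{equation}
For $j=0$, unaudited advances are diverted and $v(1)=u_0$. Assume
\eqref{eq:induction} for $j-1$. Because $y\leq z$, the Bellman equation
can be restricted to any bounded interval starting at $1$, where it is a
contraction with modulus $\beta$. By (a), the best choices on $[1,z_j)$
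meet the same response in both equilibria. Hence
$\sup(v^*-v)\leq\beta\sup(v^*-v)$ on that interval, and $v\geq v^*$
there.

\emph{Step 1. Suppose that no program $m\geq j$ is optimal on
$[1,\zeta)$, where $\zeta\leq z_j$. Then $v=v^*$ on $[1,\zeta)$, and
$y(z,m)\geq\min\{z,\zeta\}$ for all $z$ and $m\geq j$.}

The claim is trivial if $\zeta=1$. Otherwise, the optimal choices on
$[1,\zeta)$ meet the constructed response. Thus $e=\sup(v-v^*)$ on that
interval satisfies $e\leq\beta e$, and $v=v^*$. Optimal choices there
are consequently best, and so lenient. By Lemma~\ref{lem:rent}(i), the
rent on $[1,\zeta)$ exceeds $\rho_j\geq\rho_m$. If $y(z,m)<\zeta$, the
agency strictly prefers to implement, so $y(z,m)=z$.

\emph{Step 2. No program $m\geq j$ is optimal on $[1,z_j)$.}

Otherwise, let $\zeta<z_j$ be the infimum of the points at which one is
optimal. By Step~1, $y(z,m)\in[\zeta,z]$ for $z\geq\zeta$ and $m\geq j$.
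By (a),
\[
 \Phi_{v^*}(\zeta,m,\zeta)-v^*(\zeta)=\delta[\zeta u_m-v^*(\zeta)]<0.
\]
Continuity gives $\varepsilon>0$, with $\zeta+\varepsilon<z_j$, such
that $\Phi_{v^*}(z,m,y(z,m))<v^*(z)$ on $[\zeta,\zeta+\varepsilon]$ for
all $m\geq j$. Let $e=\sup(v-v^*)$ on $[1,\zeta+\varepsilon]$. At every
point of this interval, an optimal choice yields at most
$v^*(z)+\beta e$. Hence $e=0$ and $v=v^*$ there. The strict inequality
now shows that no $m\geq j$ is optimal on $[\zeta,\zeta+\varepsilon]$,
contradicting the definition of $\zeta$.

Step~1 with $\zeta=z_j$ gives $y(z,m)\geq\min\{z,z_j\}$ for $m\geq j$.
All responses on $[1,z_j]$ therefore agree with the construction, and
$v=v^*$ on this closed interval.

\emph{Step 3. No lenient program is optimal at $z>z_j$.}

For each $i<j$, the induction hypothesis and \eqref{eq:gain} give
$v\geq L_i$ on $[z_j,\infty)$, with equality where $i$ is optimal.
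Suppose a lenient $l$ is optimal at $z>z_j$, so that $v(z)=L_l(z)$. Take
$i$ from (b). If $i<j$, then $L_i(z_j)\geq L_l(z_j)$ and $s_i<s_l$, so
$L_i(z)>v(z)$, a contradiction. If $i=j$, then $z_ju_j\geq L_l(z_j)$.
Put $y=y(z,j)\in[z_j,z]$. Using $v(y)\geq L_l(y)$,
\[
 \Phi_v(z,j,y)-v(z)\geq
 \delta[yu_j-L_l(y)]+\kappa_j(s_l-s_j)(z-y).
\]
Both terms are nonnegative. The first is positive if $y>z_j$, and the
second if $y<z$. This contradicts \eqref{eq:bellman}.

By Step~3 and Lemma~\ref{lem:rent}(ii), the rent is below $\rho_j$ at
every point above $z_j$. If $y(z,j)>z_j$, the agency would therefore
divert for sure, giving $y(z,j)=1$, a contradiction. This proves
\eqref{eq:induction}.

At $j=n$ all responses are determined, and the contraction gives $v=v^*$
everywhere. A choice is optimal only where its line attains $v^*$, the
line of $\no$ being zero. These lines have distinct slopes, so ties
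occur at finitely many points.\qed

\subsection{Proof of Theorem~\ref{thm:unique}(ii) and (iii)}

Whenever $\tau_j-\tau_{j-1}>r$, property (b) shows that $j$ itself is
best at $z_j$, so $v^*(z_j)=z_ju_j$. In particular, $z_1>1$.

Suppose the menu is not separated. Since $\tau_1>r$, there is $j\geq1$
with $\tau_j-\tau_{j-1}>r>\tau_{j+1}-\tau_j$. Then $j$ is best at $z_j$
and $w_j<\rho_{j+1}$, so $z_{j+1}=z_j$. By (i), at any $z>z_j$ the
agency strictly mixes after both programs, and a clean finding leads to
$z_j$. In a stationary equilibrium the rent at $z_j$ would have to equal
both $\rho_j$ and $\rho_{j+1}$, which is impossible.

Suppose the menu is separated. The $z_j$ are distinct because the $u_j$
are. Let $z_{n+1}$ be the first zero of $v^*$. On $[z_j,z_{j+1}]$, the
line $L_j$ starts at $v^*$ and is the flattest of the lines
$L_0,\dots,L_j$. Hence
\[
 v^*(z)=L_j(z)=z_j(u_j+s_j)-s_jz.
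\]
The condition $v^*(z_{j+1})=z_{j+1}u_{j+1}$ now gives
\eqref{eq:cutoffs} and \eqref{eq:ladder}. Moreover,
$D(z_j)=\{j-1,j\}$ for $1\leq j\leq n$.

Set $W=w_0$ on $[1,z_1)$. For $1\leq j\leq n$, set $W(z_j)=\rho_j$ and
$W=w_j$ on $(z_j,z_{j+1})$. Set $W=0$ from $z_{n+1}$ onward. Since
$w_j<\rho_j<w_{j-1}$, this function lies in
$[\underline w,\overline w]$, exceeds $\rho_j$ below $z_j$, and equals
$\rho_j$ at $z_j$. The constructed response is thus a best reply, and so
is diversion after every program in $D(z)$. The proof of
Lemma~\ref{lem:verify} applies with this $W$ and gives a stationary
equilibrium.

In any stationary equilibrium, mixing after $j$ at $z>z_j$ forces rent
$\rho_j$ at $z_j$. Diversion is then a best reply to both programs used
at $z_j$. Equation \eqref{eq:lottery} with $\varphi=1$ yields
$\bar a=\tau_j-r$, which is the stated lottery.\qed

\subsection{Proof of Proposition~\ref{prop:divisible}}
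\label{app:divisible}

The $u_j$ and $s_j$, $0\leq j\leq n$, are positive and strictly
decreasing. Put $z_j=1/\pi_j$ and $L_j(z)=z_j(u_j+s_j)-s_jz$. The
proposed value is $v=\max\{0,L_0,\dots,L_n\}$. For $jr\leq a<(j+1)r$,
let $y(z,a)=\min\{z,z_j\}$. By \eqref{eq:gain}, the Bellman equation
holds when choices are restricted to $\no$ and the programs $\tau_j$.

Let $\tau_j<a<\tau_{j+1}$ and $y=\min\{z,z_j\}$. As $\Phi_v$ is affine
in $a$, program $a$ is strictly suboptimal provided that
$\Phi_v(z,\tau_{j+1},y)<v(z)$. For $z\leq z_j$, this follows from
$zu_{j+1}<zu_j\leq v(z)$. For $z>z_j$, it follows because
$\Phi_v(z,\tau_{j+1},\cdot)$ is at most $v(z)$ at $\min\{z,z_{j+1}\}$
and has slope $b-\beta\tau_{j+1}s_j=b-k-c_j>0$ on $[z_j,z_{j+1}]$. Thus
\eqref{eq:bellman} holds, and $D$ is the same as for the restricted
menu.

For $jr\leq a<(j+1)r$, we have $w_j\leq\rho(a)$ and, if $j\geq1$,
$w_{j-1}=\rho_j\geq\rho(a)$. This gives \eqref{eq:support}. In the
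equilibrium of Lemma~\ref{lem:verify}, a clean finding under $\tau_j$
leads to $z_j$ with rent $\rho_j=w_{j-1}$. Program $\tau_{j-1}$ is then
used until the next finding. Type $O$ is eventually either excluded or
never audited again, so $G=Rx$.\qed

\section{Learning and spending}\label{app:longrun}

\subsection{Bounds that hold in every equilibrium}

Unaudited funding forever gives $V_N(p)=(pb-k)/\delta$, which equals
$u-b(\pH-p)/\delta$. The lines $V_A$ and $V_N$ meet at $\pH$, and
\eqref{eq:domain} gives $s<k/\delta$. Hence
\begin{equation}
 V_A(p)>\max\{0,V_N(p)\}\qquad(\pL<p<\pH).
 \label{eq:strict}
\end{equation}

\begin{lemma}\label{lem:bounds}
Suppose the menu has a basic audit. Consider a history of any
equilibrium, with or without public randomization, at which the belief
is $p$, the administrator's value is $\VV$, and the rent is $W$. Let
$f\leq1/\delta$ be the expected discounted number of funded periods.
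\begin{enumerate}[label=(\roman*)]
\item $\VV\leq\delta uf-b(\pH-p)W$.
\item If $p>\pH$, then $W=1/\delta$. If $p=\pH$, then $\VV=u$, and type
$H$ is almost surely funded forever under programs $0$ and $\tau$.
\item If the equilibrium is terminating and $0<p\leq\pH$, then no clean
finding, after any program, raises the belief above $\pH$. Moreover,
$\VV\geq V_A(p)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $f_H$ and $f_O$ be the values of $f$ conditional on type. Let
$Y$ be the expected discounted number of unaudited advances to type $H$.
Type $O$ can reproduce $H$'s public record while diverting those
advances, so $Y\leq W$. The administrator's payoff from $H$ is at most
$(b-k-c)f_H+cY$. Type $O$ never implements without an audit. Each of its
implementations therefore yields at most $b-k-c$, and each diversion at
most $-k$. The payoff from $O$ is at most $(b-k-c)f_O-(b-c)W$. Average
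the two bounds, using $pc-(1-p)(b-c)=-b(\pH-p)$.

(ii) Combine (i) with $\VV\geq V_N(p)$ and $W\leq1/\delta$. For $p>\pH$
this forces $W=1/\delta$. For $p=\pH$ it forces $\VV=u$, $f=1/\delta$,
and equality in the bound for type $H$. The last excludes audits that
cost more than $c$.

(iii) If a clean finding under $a\geq\tau$ led above $\pH$, it would
give rent $1/\delta>\rho(a)$. Type $O$ would implement for sure and the
belief would stay at $p$, a contradiction.

Now let the administrator use $\tau$ until diversion is verified and
then stop. Put $z_H=1/\pH$ and $L(z)=zV_A(1/z)=z_H(u+s)-sz$. At every
history reached before stopping, the response satisfies $y\geq z_H$.
Since $\beta\tau s<k+c<b$,
\begin{equation}
 \Phi_L(z,\tau,y)-L(z)=(b-\beta\tau s)(y-z_H)\geq0.
 \label{eq:sub}
\end{equation}
Divide by $z$ and iterate. As $V_A$ is bounded, this strategy yields at
least $V_A(p)$.
\end{proof}

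\subsection{Proof of Theorem~\ref{thm:longrun}}

The equilibrium is terminating by Lemma~\ref{lem:rent}. If $\no$ or
program $0$ is optimal at $p$, then $V(p)$ equals $0$ or $V_N(p)$. By
Lemma~\ref{lem:bounds}(iii) and \eqref{eq:strict}, the administrator
therefore uses only programs $a\geq\tau$ on $(\pL,\pH)$. Let $T$ be the
first date at which $p_t\in\{0,\pH\}$. Before $T$, the belief lies in
$[x,\pH)$.

Let $X_t$ indicate diversion, and let $\E_O$ condition on type $O$. Each
diversion before $T$ is verified with probability at least $\tau$, and
at most one is verified. Hence $\E_O\sum_{t<T}X_t\leq1/\tau$. At each
$t<T$ the agency is funded, so its rent is at least one. Summing over
these dates gives
\[
 \E_OT\leq\E_O\sum_{t<T}\sum_{i\geq t}\beta^{i-t}X_i
 \leq\frac1{\delta\tau}+\frac\beta{\delta^2},
\]
where the two terms bound the contributions of $i<T$ and $i\geq T$. On
$\{T>t\}$, type $O$ has posterior probability at least $1-\pH$. Thus
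$(1-\pH)\PP(T>t)\leq\PP(T>t\mid O)$, and $\E T<\infty$. The belief is a
bounded martingale, so $\PP(p_T=\pH)=x/\pH$. Type $H$ never reaches
zero.

At $\pH$, Lemma~\ref{lem:bounds}(ii) shows that only programs $0$ and
$\tau$ are used. By part (iii) of that lemma, type $O$ implements for
sure under $\tau$. The belief therefore stays at $\pH$. This proves (i).

To find the lottery, consider the response to $\tau$ at $x$, whether or
not $\tau$ is used there. A clean finding leads to some $p'\in[x,\pH]$.
If $p'<\pH$, Lemma~\ref{lem:rent}(ii) bounds the rent at $p'$ by
$w<\rho$. Type $O$ would then divert for sure, giving $p'=1$. So
$p'=\pH$, the agency strictly mixes, and the rent in state $(\pH,\tau)$
is exactly $\rho$. On the equilibrium path this state is absorbing. If
program $0$ has probability $\theta'$ there, the rent is
$\theta'/\delta$. Hence $\theta'=\delta\rho=\theta$.

Play first reaches $\pH$ in some state $(\pH,\ell)$ after strict mixing
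under $\ell\geq\tau$. The rent in that state is $\rho(\ell)<1/\delta$,
so its lottery gives positive probability to $\tau$. An inspection under
$\tau$ occurs after a geometric delay and moves the state to
$(\pH,\tau)$. This proves (ii). Part (iii) follows from the strong law
of large numbers, since a surviving strategic agency has probability
$x/\pH-x$.\qed

\section{Proof of Theorem~\ref{thm:all}}\label{app:all}

\subsection{The commitment bound}

Fix a history with $p<\pH$ and count time from it. Let $T_1$ be the
period of the next inspection, and let $f_0$ be the expected discounted
number of funded periods up to and including $T_1$. Neither $f_0$ nor
the law of $T_1$ depends on the agency's type or actions. Diverting
throughout gives $W\geq f_0$. Also $\E\beta^{T_1}\leq\tau f_0$, so
\[
 f\leq f_0+\frac{\beta\tau f_0}\delta\leq\frac{\kappa W}\delta.
\]
Lemma~\ref{lem:bounds}(i) now yields
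\begin{equation}
 \VV\leq u\min\{1,\kappa W\}-b(\pH-p)W\leq\max\{0,V_C(p)\},
 \label{eq:commit}
\end{equation}
because the middle expression is maximized at $W=0$ or $W=w$. Only the
agency's optimality has been used, so the bound also holds under
commitment. For later use, note that
\begin{equation}
 pb-k+\beta V_C(p)=u-b(\pH-p)(1+\beta w).
 \label{eq:unaudited}
\end{equation}
If $\omega<1+\beta w$, this is below $V_A(p)$ for every $p<\pH$.

\subsection{The case $\omega<\omega^*$}

Either $\omega<\rho$ or $\omega<1+\beta w$. First consider belief zero,
where $\VV\geq0>V_A(0)$. Lemma~\ref{lem:bounds}(i) gives $W<\omega$. If
$\omega<\rho$, type $O$ never implements at this belief, so the
administrator never funds. If $\omega<1+\beta w$, a program met by
certain diversion yields at most $-k+\beta\max\{0,V_C(0)\}<0$, by
\eqref{eq:commit} and \eqref{eq:unaudited}. Implementation is therefore
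a best reply to every program used. As in Lemma~\ref{lem:rent}, the rent
is zero and there is no funding. In both cases the equilibrium is
terminating.

Next take any history with $p\in(\pL,\pH)$. Lemma~\ref{lem:bounds}(iii)
gives $\VV\geq V_A(p)$, so $W\leq\omega$ by part (i) of that lemma. If
$\omega<\rho$, then $W<\rho$. If $\omega<1+\beta w$, then
\eqref{eq:commit} and \eqref{eq:unaudited} show that program $0$ is
never used at $p$, and Lemma~\ref{lem:rent}(ii) gives $W\leq w<\rho$.

It follows that a clean finding at belief $x$ cannot lead to a belief in
$[x,\pH)$: type $O$ would divert for sure and the posterior would be
one. Nor can it lead above $\pH$. It thus leads to $\pH$, where the
administrator's value is $u$ and the expected rent is $\rho$.

Let $M\geq V_A(x)$ be the supremum of the administrator's values at
histories with belief $x$. The choices $\no$, $0$, and $\tau$ yield at
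most
\[
 \beta M,\qquad \delta V_N(x)+\beta M,\qquad
 \kappa V_A(x)+\beta(1-\tau)M,
\]
where the last expression uses \eqref{eq:sub} with $y=z_H$. By
\eqref{eq:strict}, $M=V_A(x)$, and only $\tau$ attains this value.

At $\pH$, both types implement under $\tau$ and generate the same
distribution of public histories. Both are funded forever by
Lemma~\ref{lem:bounds}(ii). With $q=x/\pH$, the expected discounted
number of implemented projects is
\[
 \frac q\kappa+\frac{\beta\tau q}\kappa
 \Big\{\frac1\delta-(1-\pH)\rho\Big\}
 =\frac q\kappa\Big(\pH+\frac1\theta\Big).
\]
This proves \eqref{eq:discounted} and part (i).

\subsection{The case $\omega\geq\omega^*$}

Use two public phases at belief $x$, with intended rents $w$ and
$\omega^*$. In the \emph{audit phase}, the administrator chooses $\tau$
and both types implement. The phase continues if there is no inspection.
After a clean finding, a public draw selects the next phase so that the
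expected rent is $\rho$. This is feasible because $w<\rho\leq\omega^*$.

In the \emph{reward phase}, the administrator chooses $0$ and type $O$
diverts. A public draw then selects the next phase so that the expected
rent is $(\omega^*-1)/\beta$. This number lies in $[w,\omega^*]$ because
$1+\beta w\leq\omega^*<1/\delta$.

After verified diversion, or after any deviation by the administrator,
play switches to a stationary equilibrium from
Theorem~\ref{thm:unique}. After a deviation, the switch includes the
agency's current response.

The intended rents solve the agency's value equations, since
$w=\beta\tau\rho+\beta(1-\tau)w$. Type $O$ is indifferent in the audit
phase and prefers diversion in the reward phase. Both types are funded
forever, and all bounds in the proof of Lemma~\ref{lem:bounds}(i) hold
with equality. In a phase with rent $W$, the administrator's value is
therefore $u-b(\pH-x)W$. Since $W\leq\omega^*\leq\omega$, this is at
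least $V_A(x)$, which bounds its payoff from deviating.

The profile is thus a terminating equilibrium. Started in the audit
phase, it gives $V_C(x)$, and its transition probabilities do not
involve $c$. An initial public draw between this equilibrium and the
stationary one gives every payoff in $[V_A(x),V_C(x)]$.
Lemma~\ref{lem:bounds}(iii) and \eqref{eq:commit} show that terminating
equilibria give no others.\qed

\end{document}
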